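# Finite State Automata that Recurrent Cascade-Correlation Can Learn from Stationary Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Kremer showed that Recurrent Cascade-Correlation (RCC) cannot represent a finite state automaton (FSA) whose state cycles are incompatible with its input cycles. This paper proves that, under stationary ergodic input, the greedy learning rule of RCC adds no asymptotic limitation of its own. We assume logistic hidden units, linear outputs, exact long-run averages, and a condition on the search for new units which local search from suitable random starting points satisfies. For every FSA, the rule then almost surely drives the long-run squared error to the infimum over all RCC networks. The error in tracking the state vanishes for every such input, after any finite prefix, exactly when the FSA obeys Kremer's period condition. The proof rests on an approximation theorem: over a finite alphabet, linear combinations of logistic units, each connected only to the input and to itself, approximate every fading-memory function uniformly. Without stationarity, the rule can fail on a four-state automaton which three units represent.

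## 1 INTRODUCTION

A recurrent network can fail at a task in two ways. There may be no weights which solve the task, or the learning rule may never reach them. For the RCC architecture [Fahlman, 1991], failures of the first kind were found in [Giles, 1995] and [Kremer, 1996]. Kremer offered his theorem as an upper bound on what RCC can learn, and left the learning rule aside.

There is reason to expect failures of the second kind as well. RCC adds one unit at a time, selects it by its correlation with the present error, and never revises it. The obvious way to remember a symbol for twenty steps is a chain of units, and the first link of such a chain need not correlate with the error at all.

This paper shows that the rule nevertheless approaches the best error which the architecture permits, for every automaton and every stationary ergodic source. No global optimization of the hidden weights is required. Here learning means that the long-run mean squared error on the input stream converges as units are added. We do not claim that a finite stage is correct on all strings, and we give no sample size bounds.

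Section 2 describes the architecture and the rule, and Section 3 the automata and their inputs. Section 4 reviews earlier work. Section 5 proves the approximation theorem, and Section 6 applies it to the rule. Section 7 proves the central theorem on automata. Section 8 shows that stationarity cannot be dropped, and Section 9 concludes.

## 2 THE RCC ARCHITECTURE AND ITS LEARNING RULE

Let $\Sigma$ be a finite alphabet. A *signal* is a bounded real function on the non-empty strings over $\Sigma$. The signals form a Banach algebra $\mathcal B$ under the supremum norm $\|\cdot\|$. For each symbol $a$ there is an input unit $[a]$, equal to 1 on strings ending in $a$ and to 0 on all others. The input units span a space $V_0$, which contains the constants and so provides biases.

The *delay* $Df$ of a signal $f$ is given by $Df(ua)=f(u)$ for non-empty $u$, and $Df(a)=0$. Let $\sigma(z)=1/(1+e^{-z})$. A hidden unit with *drive* $\lambda\in\mathcal B$, self-weight $w$ and initial activation zero computes the unique signal $x$ satisfying

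$$x=\sigma(\lambda+wDx).$$

We write $x=X(\lambda,w)$. In an RCC network, the drive of each hidden unit is a linear combination of the input units and the lower numbered hidden units. The outputs are linear combinations of all input and hidden units.

A unit is a *first-layer* unit if $\lambda\in V_0$. It is *stable* if $|w|\cdot\|x(1-x)\|<1$, which always holds when $|w|<4$.

The training data are described by a *mean*, that is, a positive linear functional $\mathbb E$ on $\mathcal B$ with $\mathbb E1=1$. A finite training set defines a mean, as does any probability distribution on strings. So does an infinite *stream* $s_1s_2\ldots$, by

$$\mathbb Ef=\lim_{T\to\infty}\frac1T\sum_{t=1}^T f(s_1\ldots s_t).$$

To make this limit exist for all $f$, we take it along a fixed non-principal ultrafilter. Our results hold for every choice.

Put $\langle f,g\rangle=\mathbb E(fg)$ and $|f|_2=\langle f,f\rangle^{1/2}$. Given finitely many target signals $y_o$, the *error* of outputs $h_o$ is $\sum_o|y_o-h_o|_2^2$.

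The learning rule starts with no hidden units. Stage $n$ has three steps.

1. The output weights are fitted by least squares. This leaves residuals $e_{n,o}$ and error $E_n$.
2. A pool of candidate units, connected to all present input and hidden units, is trained to increase the score $S_n(x)=\sum_o|\langle e_{n,o},x\rangle|$. The residuals have mean zero, so this is Fahlman's covariance score.
3. The best candidate, the *winner*, is installed and frozen if its score is positive.

Some assumption about the second step is needed. We call a run *fair* if there are $\rho>0$ and pairs $(\lambda_n,w_n)\in\mathcal B\times\mathbb R$ such that

- the winner at stage $n$ scores at least $\rho\,S_n(X(\lambda_n,w_n))$, and
- every point of $V_0\times\mathbb R$ is the limit of a subsequence of $(\lambda_n,w_n)$.

A run whose winners always reach a fixed fraction of the best possible score is fair. Much less will do. Suppose that one candidate per stage starts with fresh independent standard Gaussian input weights and self-weight, and with weights of size at most $(n+1)^{-2}$ from the hidden units. If training does not lower its score, then the run is almost surely fair.

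## 3 FINITE STATE AUTOMATA

An FSA has a finite set $Q$ of states, all reachable from the initial state, and a transition function $\delta$, which we extend to strings and to sets of states. We attach an output vector $\gamma(q)$ to each state. The target on a string is the output vector of the state which it reaches. For an acceptor, $\gamma(q)$ is 0 or 1. For *state tracking*, $\gamma(q)$ is the unit vector with index $q$.

Kremer's condition says that an input of period $p$ may only produce state cycles whose length divides $p$ if $p$ is even, and $2p$ if $p$ is odd. We use it in the following form. An FSA *passes the period test* if, for every string $u$ of even length, the map $q\mapsto\delta(q,u)$ has no cycle of length greater than one.

The two forms are equivalent. The period $p$ of $uuu\ldots$ divides $|u|$, and so does $\mathrm{lcm}(2,p)$. Hence Kremer's condition implies the test. For the converse, apply the test to $\mathrm{lcm}(2,p)$ consecutive symbols of the periodic input.

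A *source* is a stationary ergodic process $(s_t)_{t\in\mathbb Z}$ over $\Sigma$. Examples are independent identically distributed symbols, stationary irreducible Markov chains, and periodic inputs started at a uniformly random phase. A *stream from the source* has the form $u_0s_1s_2\ldots$, where $u_0$ is any fixed finite prefix.

A *window signal* is one which, for some $k$, depends only on the last $k$ symbols of the string, or on the whole string if it is shorter. Uniform limits of window signals are said to have *fading memory*, after [Boyd, 1985]. Let $\pi$ be the signal which is 1 on strings of odd length and 0 on the others. A *clocked* window signal may depend on $\pi$ as well as on the window. We write $E_{\rm win}$ for the infimum of the error over outputs which are clocked window signals.

## 4 PREVIOUS RESULTS CONCERNING THE POWER OF RCC

Giles et al. proved that RCC cannot sustain a period greater than two under constant input [Giles, 1995]. Kremer treated all periodic inputs, and asked whether further obstacles exist [Kremer, 1996]. Ring obtained limitations for arbitrary transfer functions with finitely many values [Ring, 1998]. Knorozova and Ronca showed that closely related cascades, with sign or tanh units and positive self-weights, recognize exactly the star-free languages among the regular ones [Knorozova, 2024]. Hammer et al. showed that cascade networks approximate functions of strings in probability [Hammer, 2005]. All of these results concern the existence of weights.

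Convergence of the learning rule is known for feedforward networks [Drago, 1994], [Kwok, 1997], and there are versions with random hidden units [Huang, 2006]. The underlying Hilbert space argument is standard [Temlyakov, 2000], and we reuse it in Section 6. It requires that the units which can be added *in a single step* span a dense set. Approximation by whole cascades does not supply this.

Nor do the usual approximation theorems for fading memory. Those for echo state networks use connections between different hidden units [Grigoryeva, 2018], [Gonon, 2021]. Those for diagonal linear recurrences place a nonlinear layer after the recurrence [Wang, 2023], [Orvieto, 2024]. We know of no earlier theorem which does without both.

## 5 ONE LAYER OF SELF-CONNECTED UNITS

**Theorem 1:**

(a) Let $B$ be any non-empty open subset of $V_0\times(-4,4)$. The closed linear span in $\mathcal B$ of the units $X(\lambda,w)$ with $(\lambda,w)\in B$ is exactly the set of signals with fading memory.

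(b) The closed linear span of all stable first-layer units contains every clocked window signal.

A first-layer unit has only $|\Sigma|+1$ weights, and none of them can be devoted to a particular position in the past. The proof manufactures the missing weights. In a saturated unit, the self-weight acts both through powers of $w$ and through powers of $e^w$. Linear combinations of units can separate these two roles, and the second then behaves as a new, free weight on a delayed signal. This step can be repeated indefinitely.

We begin with the dependence of a unit on its weights. The function $\sigma$ is bounded and holomorphic on a strip around the real axis. Hence the map $(x,\lambda,w)\mapsto x-\sigma(\lambda+wDx)$ is real analytic. At $x=X(\lambda,w)$, its derivative with respect to $x$ is $I-w\,x(1-x)D$. This operator is invertible if the unit is stable. The analytic implicit function theorem in Banach spaces gives our first lemma.

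**Lemma 1:** The pairs $(\lambda,w)$ which give stable units form an open subset of $\mathcal B\times\mathbb R$. On it, $X$ is a real analytic map into $\mathcal B$.

Next we expand a saturated unit. Fix a signal $\lambda$ and a signal $g$ with values in $\{0,1\}$, and put $\varepsilon=1-2g$. For real $v,w$ define

$$A=\exp(\varepsilon\lambda+v\,\varepsilon Dg),\qquad R=12(1+|w|)\|A\|.$$

For complex $\tau$ with $|\tau|<1/R$, consider the following equation for a complex valued signal $\xi$:

$$\xi=\varepsilon\,\frac{U}{1+U},\qquad U=\tau A\exp(w\,\varepsilon D\xi).\tag{1}$$

On the ball $\|\xi\|\le1/(1+|w|)$ we have $\|U\|\le e|\tau|\|A\|<1/(4(1+|w|))$. So the right side of the equation for $\xi$ has norm at most $1/(3(1+|w|))$. Its Lipschitz constant is at most $\frac{16}{9}|w|\|U\|\le\frac49$. Iteration from $\xi=0$ therefore converges, uniformly in $\tau$, to a solution which is holomorphic in $\tau$ and bounded by 1. By Cauchy's estimate,

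$$\xi=\sum_{r\ge1}\tau^rc_r(v,w),\qquad\|c_r(v,w)\|\le R^r.$$

Comparing powers of $\tau$ in (1) expresses $c_r$ as a polynomial in $\varepsilon$, $A$, $w$ and $Dc_1,\ldots,Dc_{r-1}$. Since $\varepsilon Dg$ takes only the values $-1,0,1$, we can write $A=e^{-v}A_{-1}+A_0+e^vA_1$ with fixed signals $A_j$. By induction on $r$,

$$c_r(v,w)=\sum_{i\ge0,\ j\in\mathbb Z}w^ie^{jv}\,c_{rij}.\tag{2}$$

This sum is finite, and the real signals $c_{rij}$ do not depend on $v$ or $w$.

Now take $\tau=e^{-K}$ with $K$ real, and let $z=\lambda-K\varepsilon+vDg+wD\xi$. Then $U=e^{\varepsilon z}$, so (1) says that $\xi=\varepsilon\sigma(\varepsilon z)$. The identity $\sigma(z)=g+\varepsilon\sigma(\varepsilon z)$ gives $g+\xi=\sigma(z)$. Thus $x=g+\xi$ is the activation of a unit with self-weight $w$ and drive $\lambda-K\varepsilon+(v-w)Dg$. This unit is stable, because $x(1-x)\le|\xi|\le1/(3(1+|w|))$. We have proved:

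**Lemma 2:** Whenever $Re^{-K}<1$,

$$X\big(\lambda-K\varepsilon+(v-w)Dg,\ w\big)=g+\sum_{r\ge1}e^{-rK}c_r(v,w).\tag{3}$$

This unit is stable, each $c_r$ has the form (2), and $\|c_r(v,w)\|\le R^r$.

Let $\mathcal C$ be a closed subspace of $\mathcal B$. Call a space $V$ of signals *available* if $X(\lambda,w)\in\mathcal C$ for all $\lambda\in V$ and all $|w|<4$. We will use the identity theorem in the Banach space $\mathcal B/\mathcal C$: an analytic map on a connected open set which takes values in $\mathcal C$ on a non-empty open subset does so everywhere.

Suppose that $V$ is available and contains both the constants and $g$, so that $\varepsilon\in V$. Fix $\lambda\in V$. When $v=w\in(-4,4)$, the left side of (3) lies in $\mathcal C$. The right side is a convergent power series in $e^{-K}$ for all large $K$, so its coefficients lie in $\mathcal C$. That is, $g\in\mathcal C$, and for every $r$,

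$$\sum_{i,j}w^ie^{jw}c_{rij}\in\mathcal C\qquad(-4<w<4).$$

The functions $w^ie^{jw}$ are linearly independent on every interval. Hence each $c_{rij}$ lies in $\mathcal C$.

We may now let $v$ differ from $w$. Given $|w|<4$ and a real $\beta$, take $v=w+\beta$. By (2) and (3),

$$X(\lambda-K\varepsilon+\beta Dg,\ w)\in\mathcal C$$

for all large $K$. By Lemma 1, this unit is an analytic function of $K$ on the whole real line. It therefore lies in $\mathcal C$ for $K=0$ as well. This is the step which creates a new weight:

**Lemma 3:** If an available space $V$ contains the constants and a signal $g$ with values in $\{0,1\}$, then $V+\mathbb R\,Dg$ is available.

A similar argument supplies the clock. Suppose that $\mathcal C$ contains every stable first-layer unit. Take $g=\pi$, $v=0$ and $\lambda\in V_0$. Since $D\pi=1-\pi$, we have $\varepsilon=2D\pi-1$, and (3) becomes

$$X\big(\lambda+K-(2K+w)D\pi,\ w\big)=\pi+\sum_{r\ge1}e^{-rK}c_r(0,w).\tag{4}$$

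Put $w=-2K$. Then $R=O(K)$, so (4) holds for large $K$. Its left side is now a stable first-layer unit.

Let $p_r(K)$ be the image of $c_r(0,-2K)$ in $\mathcal B/\mathcal C$, and let $p_0$ be the image of $\pi$. Each $p_r$ is a polynomial in $K$. The bound on $c_r$ shows that, for every $m\ge0$,

$$\sum_{r=0}^me^{-rK}p_r(K)=O\big(K^{m+1}e^{-(m+1)K}\big)\qquad(K\to\infty).$$

If $p_0,\ldots,p_{m-1}$ vanish, this forces $p_m(K)\to0$, so $p_m$ vanishes too. By induction, $\pi$ and all the $c_r(0,w)$, for all $w$, lie in $\mathcal C$.

Now fix $|w|<4$. The left side of (4) lies in $\mathcal C$ for large $K$, and hence for all $K$ by Lemma 1. As $K$ and $\lambda$ vary, its drive ranges over $V_0+\mathbb R\,D\pi=V_0+\mathbb R\pi$. This gives:

**Lemma 4:** If $\mathcal C$ contains all stable first-layer units, then $V_0+\mathbb R\pi$ is available.

*Proof of Theorem 1:* For (a), let $\mathcal C$ be the closed span in question. By Lemma 1 and the identity theorem, $V_0$ is available. Apply Lemma 3 in turn to $[a],D[a],D^2[a],\ldots$ for each symbol $a$. It follows that, for every $k\ge1$, the span $V$ of the signals $D^j[a]$ with $0\le j<k$ is available.

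Taking $w=0$ shows that $\sigma(\lambda)\in\mathcal C$ for all $\lambda\in V$. Therefore

$$e^\lambda=\lim_{K\to\infty}e^K\sigma(\lambda-K)\in\mathcal C,$$

the limit being uniform. These exponentials span an algebra which contains the constants and separates the finitely many windows of width $k$. Such an algebra contains every function of the window. So $\mathcal C$ contains every signal with fading memory.

Conversely, the activations of a first-layer unit on two strings with the same last $k$ symbols differ by at most $(|w|/4)^k$. Hence every signal in $\mathcal C$ has fading memory.

For (b), start from Lemma 4 and repeat the argument with $\pi$ added to $V$. $\square$

## 6 THE LEARNING RULE UNDER ARBITRARY DATA

Theorem 1 concerns uniform approximation, so it applies to every mean at once.

**Theorem 2:** For every mean, all bounded targets and every fair run, $\lim_nE_n\le E_{\rm win}$.

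*Proof:* The residual $e_{n,o}$ is orthogonal to all units present at stage $n$, and the spans of these units increase with $n$. So for $m>n$,

$$\sum_o|e_{n,o}-e_{m,o}|_2^2=E_n-E_m.$$

The errors decrease to a limit, and the residuals form Cauchy sequences. Hence $L_o(f)=\lim_n\langle e_{n,o},f\rangle$ defines a bounded linear functional on $\mathcal B$.

If the winner $x$ at stage $n$ is installed, then it is orthogonal to each $e_{n+1,o}$. Since $\|x\|\le1$,

$$S_n(x)\le\sum_o|e_{n,o}-e_{n+1,o}|_2.\tag{5}$$

If it is not installed, its score is zero. So the winning scores tend to zero, and by fairness $S_n(X(\lambda_n,w_n))\to0$.

Let $X(\lambda,w)$ be any stable first-layer unit. By fairness and Lemma 1, it is the uniform limit of a subsequence of the units $X(\lambda_n,w_n)$. Thus every $L_o$ vanishes on it. By Theorem 1(b), every $L_o$ vanishes on all clocked window signals.

Let $h_o$ be clocked window signals with error $E$. Then

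$$E_n=\sum_o\langle e_{n,o},y_o\rangle\le\sqrt{E_nE}+\sum_o\langle e_{n,o},h_o\rangle.$$

The last sum tends to zero, so $\lim_nE_n\le E$. $\square$

Three consequences do not involve automata.

First, if the mean comes from a probability distribution on strings, then every fair run has $E_n\to0$. Indeed, a target which is set to zero on strings of length at least $k$ is a window signal, and those strings have probability tending to zero. On a training set of $m$ strings the error reaches zero with at most $m$ hidden units, since a unit with positive score is linearly independent of its predecessors on that set.

Second, suppose that the symbols $s_t$ and bounded real targets $y_t$ of a stream are jointly stationary and ergodic. The ergodic theorem and martingale convergence show that, almost surely, $E_{\rm win}$ is at most the expected conditional variance of $y_0$ given $(s_t)_{t\le0}$. So a fair run does at least as well, in the limit, as the best predictor which knows the entire past input.

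Third, consider a single target $y$ with fading memory, and suppose that every winner reaches a fraction $\rho$ of the best possible score. Given $\eta>0$, Theorem 1 provides a combination $h=\sum_i\alpha_ix_i$ of first-layer units with $\|y-h\|\le\eta$. Put $C=1+\sum_i|\alpha_i|$. Then

$$E_n\le\eta\sqrt{E_n}+C\max_iS_n(x_i).$$

As long as $E_n\ge4\eta^2$, the winner scores at least $2\rho\eta^2/C$. By (5), it lowers the error by at least the square of this amount. The number of units needed to bring the error below $4\eta^2$ therefore has a bound which does not depend on the data.

## 7 AUTOMATA UNDER STATIONARY INPUT

An automaton may remember a symbol forever, and so may an RCC network. We now show that, under stationary input, this gives no network an advantage over the learning rule. This is the central theorem of the paper.

**Theorem 3:** Fix an FSA, an output map $\gamma$, a source and a prefix.

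(a) For almost every stream from the source, every fair run satisfies

$$\lim_nE_n=E_{\rm win}=\inf\{\text{error of }\mathcal N:\ \mathcal N\text{ is an RCC network}\}.$$

(b) If the FSA passes the period test, this limit is almost surely zero.

(c) If the FSA fails the test, there is an eventually periodic stream on which the limit for state tracking is positive.

We need one lemma about the automaton and one about the network. A sequence is *generic* for a stationary law if the frequency of each finite block in it converges to the probability of that block. Write $s=(s_t)_{t\in\mathbb Z}$. Let $q_t$ and $\pi_t$ be the state and the parity after $u_0s_1\ldots s_t$.

As in coupling from the past [Propp, 1996], consider the states which are compatible with the whole past of the source:

$$I_t=\bigcap_{k\ge1}\delta(Q,\ s_{t-k+1}\ldots s_t).$$

The sets in this intersection decrease and eventually become constant. Hence $I_t$ is non-empty and $I_t=\delta(I_{t-1},s_t)$. The size of $I_t$ is stationary and cannot increase, so by ergodicity it almost surely equals a constant $d$. Each $s_t$ therefore maps $I_{t-1}$ bijectively onto $I_t$.

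Given $s$, there are thus exactly $2d$ two-sided trajectories in which the parity alternates and the state follows $\delta$ inside the sets $I_t$. Choosing one uniformly defines a stationary law $\mu$ on sequences of triples $(s_t,\pi_t,q_t)$.

The conditional probability of an invariant event, given $s$, is an invariant function of $s$. It is therefore constant, and it is a multiple of $1/(2d)$. So the invariant events have finitely many atoms $C$, and each law $\mu(\cdot\mid C)$ is ergodic. By the ergodic theorem, for almost every $s$, each of the $2d$ trajectories is generic for one of these laws.

The actual trajectory eventually joins one of the $2d$. Its state at time $t$ lies in $\delta(Q,s_1\ldots s_t)$, which contains $I_t$. By stationarity, the size of this set is distributed like that of $\delta(Q,s_{1-t}\ldots s_0)$. It therefore equals $d$ with probability tending to one. Almost surely, then, $q_t\in I_t$ from some time on.

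An invariant event is determined, up to a null set, by the coordinates at times $t\le0$. To see this, approximate it by an event on finitely many coordinates, and shift these into the past. Under $\mu$, the past coordinates are determined by $(s_t)_{t\le0}$, $\pi_0$ and $q_0$, because the transitions between the sets $I_t$ are bijective. Consequently, under $\mu(\cdot\mid C)$ and given $(s,\pi_0)$, the state $q_0$ is uniform on a subset of $I_0$ which depends only on $(s_t)_{t\le0}$ and $\pi_0$.

Finally, suppose that the FSA passes the period test. If $(I_t,\pi_t)=(I_{t'},\pi_{t'})$ with $t<t'$, then $s_{t+1}\ldots s_{t'}$ has even length and permutes $I_t$. It must fix each element, so $q_t=q_{t'}$. The state which accompanies a given value of $(I_t,\pi_t)$ is thus an invariant random variable, and is constant under an ergodic law. We record these facts:

**Lemma 5:** For almost every stream, the sequence $(s_t,\pi_t,q_t)$ is generic for an ergodic stationary law $\nu_0$. Under $\nu_0$, the conditional law of $q_0$ given $(s,\pi_0)$ depends only on $(s_t)_{t\le0}$ and $\pi_0$. If the FSA passes the period test, this conditional law is a point mass.

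The lemma about the network carries Kremer's monotonicity argument from periodic to stationary input. For a single increasing map it is a known fact about random dynamical systems [Arnold, 1998]; we include the proof.

Take any ergodic stationary law for the symbols, parities, states and hidden activations, under which the parity alternates and the network equations hold. Let $\mathcal G$ be the $\sigma$-field generated by $(s,\pi_0)$. It is invariant under the shift. We show by induction along the cascade that every activation is $\mathcal G$-measurable.

Suppose that $x_t=\sigma(\lambda_t+wx_{t-1})$, where the $\lambda_t$ are $\mathcal G$-measurable. The case $w=0$ is immediate. Put $\tilde x_t=x_t$ if $w>0$, and $\tilde x_t=(-1)^{\pi_t}x_t$ if $w<0$. In both cases, $\tilde x_t$ is obtained from $\tilde x_{t-1}$ by a strictly increasing, $\mathcal G$-measurable map. If $F_t$ is the conditional distribution function of $\tilde x_t$ given $\mathcal G$, it follows that almost surely

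$$F_t(\tilde x_t)=F_{t-1}(\tilde x_{t-1}).$$

By ergodicity, $F_0(\tilde x_0)$ is constant. But for a real random variable $Z$ with distribution function $F$, the variable $F(Z)$ is almost surely constant only if $Z$ is. So the conditional law of $\tilde x_0$ is a point mass, which completes the induction.

**Lemma 6:** Under any such ergodic law, every activation of an RCC network is almost surely a function of $(s,\pi_0)$.

*Proof of Theorem 3:* Fix a stream for which Lemma 5 holds. Let $E^*$ be the least mean squared error, under $\nu_0$, with which a function of $(s,\pi_0)$ predicts $\gamma(q_0)$. By Lemma 5, the best predictor uses only $\pi_0$ and the past of $s$. By martingale convergence, it is a limit in mean square of functions of $\pi_0$ and a finite window. The stream is generic for $\nu_0$, so $E^*=E_{\rm win}$.

Now fix any RCC network, with $N$ hidden units. Append its activations to the sequence $(s_t,\pi_t,q_t)$, and extend the result arbitrarily to the left. The empirical laws of its shifts converge, along our ultrafilter, to a stationary law $\nu$ on the compact space

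$$\big(\Sigma\times\{0,1\}\times Q\times[0,1]^N\big)^{\mathbb Z}.$$

By continuity, the network equations hold under $\nu$, and the error of the network on the stream equals its mean squared error under $\nu$. The marginal of $\nu$ on the first three components is $\nu_0$.

Since $\nu_0$ is ergodic, almost every ergodic component of $\nu$ has the same marginal. In each such component, Lemma 6 makes the output a function of $(s,\pi_0)$, so the error there is at least $E^*$. Averaging over the components shows that every RCC network has error at least $E_{\rm win}$. The networks built by a fair run are among these, and their errors have limit at most $E_{\rm win}$ by Theorem 2. This proves (a).

If the FSA passes the test, then $E^*=0$ by Lemma 5. This proves (b).

For (c), let $u$ have even length and induce a cycle of length $\ell>1$. Let $u_0$ lead to a state on this cycle. The stream $u_0uuu\ldots$ has positive probability under a periodic source, so (a) applies to it. At the ends of the copies of $u$, every clocked window signal is eventually constant, while the state visits $\ell$ values equally often. Hence $E_{\rm win}\ge(1-1/\ell)/|u|>0$. $\square$

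## 8 AN AUTOMATON UNDER NON-STATIONARY INPUT

Consider the FSA with states $0,1,2,3$, initial state 0 and symbols $a,b,\#$. The symbol $a$ sends 0 to 1 and 2 to 3. The symbol $b$ sends 1 to 2, and $\#$ sends every state to 0. All other transitions leave the state unchanged. A string containing $\#$ acts as a constant map, and no other string lowers the state. So this FSA passes the period test.

**Theorem 4:** RCC networks with three hidden units track the state of this FSA to any desired accuracy, uniformly over all strings. Yet there is a stream on which every possible first candidate has score zero. On it, the rule installs no unit and its error remains $1/2$.

*Proof:* Use the units

$$\begin{aligned}
x_1&=\sigma\big(K(Dx_1+[a]-[\#]-\tfrac12)\big),\\
x_2&=\sigma\big(K(2Dx_2+x_1+[b]-2[\#]-\tfrac32)\big),\\
x_3&=\sigma\big(K(2Dx_3+x_2+[a]-2[\#]-\tfrac32)\big).
\end{aligned}$$

With a hard threshold in place of $\sigma$, the unit $x_j$ indicates whether the state is at least $j$, and each expression multiplying $K$ has absolute value at least $1/2$. Given $\eta\le1/12$, choose $K$ with $\sigma(-K/4)\le\eta$. By induction, all activations stay within $\eta$ of their ideal values. The four state indicators are affine functions of those values.

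The stream consists of the two blocks

$$\#^{m}a^{m^2}b^{m^5}\qquad\text{and}\qquad\#^{m}a^{m^2}b^{m^3}a^{m^4}b^{m^5}$$

for $m=2,4,6,\ldots$ in turn. Call the final run $b^{m^5}$ of a block its *rest*. The state is 2 during rests of the first kind and 3 during rests of the second kind. Each kind has density $1/2$. Outside a set of density zero, two of the initial residuals are therefore $\pm1/2$, according to the kind of rest, and the other two vanish. The initial error is $1/2$.

It suffices to show that the averages of any first-layer unit over successive rests converge to a single limit. Each symbol acts on such a unit by a map $f(x)=\sigma(\beta+wx)$ of $[0,1]$, where $\beta$ depends on the symbol. Write $G=f\circ f$, which is non-decreasing. There are three cases.

*Case 1: the map $G$ for $b$ has only one fixed point.* Every orbit lies between those of 0 and 1. So all orbits converge uniformly to that point, and the claim follows. This case includes $0\le w\le4$.

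*Case 2: $w>4$.* The fixed points of $f$ are the solutions of $h(x)=\beta$, where $h(x)=\log\frac{x}{1-x}-wx$. Let $\alpha<1/2$ satisfy $\alpha(1-\alpha)=1/w$. Then $h$ increases on $(0,\alpha]$, decreases on $[\alpha,1-\alpha]$, and increases on $[1-\alpha,1)$. Put $L=[0,\alpha]$ and $H=[1-\alpha,1]$.

If $h(1-\alpha)\le\beta\le h(\alpha)$, then $f$ maps each of $L$ and $H$ into itself, and each is attracted uniformly to a single fixed point. Otherwise $f$ has just one fixed point, interior to $L$ or $H$, which attracts all of $[0,1]$ uniformly. Call the symbol *resetting* in the latter event.

If no symbol is resetting, the activation stays in $L$. Otherwise, the last resetting symbol is the same in both kinds of block, and for large $m$ it determines whether the block ends in $L$ or $H$. Either way, the averages over the rests converge to one fixed point.

*Case 3: $w<0$, and the map $G$ for $b$ has several fixed points.* The logistic function has negative Schwarzian derivative, and hence so has the map $G$ of every symbol. By the minimum principle [de Melo, 1993], $G'(y)>\min(G'(x),G'(x'))$ whenever $x<y<x'$. Together with the mean value theorem, this shows that $G$ has at most three fixed points. Since $f$ is decreasing, their number is one or three. If there are three, then $G'>1$ at the middle one and $G'<1$ at the other two.

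Let $z_-<z<z_+$ be these points for $b$. Its map $f$ fixes $z$ and exchanges $z_-$ with $z_+$. The only danger is that the unit lingers near $z$ in some rests and not in others.

Suppose first that a block of a given kind starts exactly at $y\in\{z_-,z_+\}$. Let $y_i(m)$ be the activation after its first $i$ runs, for the runs preceding the rest. We claim that either $y_i(m)=y$ for all $m$, or $y_i(m)$ converges from one side as $m\to\infty$, staying at distance at least $\exp(-O(m^i))$ from its limit.

This holds for $i=0$. Let $G$ belong to the next run. If the first alternative holds and $G(y)=y$, it continues to hold. Otherwise, for large $m$, the point $y_i(m)$ lies in a single component of the complement of the fixed points of $G$, at distance at least $\exp(-O(m^i))$ from them. It moves monotonically toward one end of this component. If the other end is a fixed point, then $G'>1$ there, so the orbit leaves its vicinity in $O(m^i)$ steps. The run has length $m^{i+1}$, and therefore $y_{i+1}(m)$ converges from one side. As $G'$ is bounded away from zero, its distance from the limit is at least $\exp(-O(m^{i+1}))$. This proves the claim. In particular, the rest of such a block starts at distance at least $\exp(-O(m^4))$ from $z$.

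Choose $\eta>0$ with $G'>1$ on $[z-\eta,z+\eta]$, where $G$ again belongs to $b$. Say that a rest *escapes* if $|x-z|\ge\eta$ at some even time when at least $m^{9/2}$ of its symbols remain. For large $m$, such a rest ends within $\exp(-\kappa m^{9/2})$ of $z_-$ or $z_+$, for a constant $\kappa>0$.

The runs before the next rest magnify this discrepancy by at most $\exp(O(m^4))$. By the claim, the next rest starts at distance at least $\exp(-O(m^4))$ from $z$, with constants independent of the block. It therefore escapes within $O(m^4)$ steps.

So if infinitely many rests escape, then all late rests escape within $O(m^4)$ steps, and their averages tend to $(z_-+z_+)/2$. If only finitely many escape, then in each late rest the even-time activations stay within $\eta$ of $z$ until the last $m^{9/2}$ symbols. Their distance from $z$ shrinks geometrically backward from that time, so the averages tend to $z$. $\square$

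## 9 CONCLUSIONS

For long-run error under stationary ergodic input, Kremer's upper bound on learning is attained. Every automaton which obeys his period condition is learned by every fair run. This includes the automaton of his Figure 1e, which his theorem left undecided. For the remaining automata, the rule still approaches the best error of any RCC network. For example, when the parity acceptor reads fair coin tosses, its state is asymptotically independent of the clock and of any fixed window. The rule's error then tends to $1/4$, and no RCC network does better.

Theorem 1 also has consequences apart from RCC. It applies to almost every infinite sequence of units drawn independently from a positive density on $B$, since such a sequence is dense in $B$. It passes to left-infinite inputs by taking limits, and there logistic and tanh units differ only by an affine change of variable. Thus, over a finite alphabet with one input unit per symbol, tanh echo state networks remain universal when the recurrent matrix is diagonal and the readout is affine. Hard threshold units would not serve, since they yield only finitely many first-layer signals.

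Several questions remain. Our use of analytic continuation gives no useful estimate of the number of units or of the output weights, and we have not bounded the amount of data needed to estimate the scores. The saturation argument needs a finite alphabet, and we do not know whether Theorem 1 holds for inputs ranging over an interval. Finally, Theorem 4 shows that some representable automata are not learned from every stream. We do not have a description of those which are.

## References

- L. Arnold, *Random Dynamical Systems* (Springer, Berlin, 1998), Section 1.8.
- S. Boyd and L.O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, *IEEE Transactions on Circuits and Systems*, 32 (11) (1985) 1150-1161.
- W. de Melo and S. van Strien, *One-Dimensional Dynamics* (Springer, Berlin, 1993), Section II.6.
- G.P. Drago and S. Ridella, Convergence properties of cascade correlation in function approximation, *Neural Computing and Applications*, 2 (1994) 142-147.
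- S. Fahlman, The recurrent cascade-correlation architecture, in: *Advances in Neural Information Processing Systems 3* (1991) 190-196.
- C.L. Giles, D. Chen, G.Z. Sun, H.H. Chen, Y.C. Lee, and M.W. Goudreau, Constructive learning of recurrent neural networks: limitations of recurrent cascade correlation and a simple solution, *IEEE Transactions on Neural Networks*, 6 (4) (1995) 829-836.
- L. Gonon and J.-P. Ortega, Fading memory echo state networks are universal, *Neural Networks*, 138 (2021) 10-13.
- L. Grigoryeva and J.-P. Ortega, Echo state networks are universal, *Neural Networks*, 108 (2018) 495-508.
- B. Hammer, A. Micheli, and A. Sperduti, Universal approximation capability of cascade correlation for structures, *Neural Computation*, 17 (5) (2005) 1109-1159.
- G.-B. Huang, L. Chen, and C.-K. Siew, Universal approximation using incremental constructive feedforward networks with random hidden nodes, *IEEE Transactions on Neural Networks*, 17 (4) (2006) 879-892.
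- N.A. Knorozova and A. Ronca, On the expressivity of recurrent neural cascades, in: *Proceedings of the AAAI Conference on Artificial Intelligence* (2024); arXiv:2312.09048.
- S.C. Kremer, Finite state automata that recurrent cascade-correlation cannot represent, in: *Advances in Neural Information Processing Systems 8* (1996).
- T.-Y. Kwok and D.-Y. Yeung, Objective functions for training new hidden units in constructive neural networks, *IEEE Transactions on Neural Networks*, 8 (5) (1997) 1131-1148.
- A. Orvieto, S. De, C. Gulcehre, R. Pascanu, and S.L. Smith, Universality of linear recurrences followed by non-linear projections: finite-width guarantees and benefits of complex eigenvalues, in: *International Conference on Machine Learning* (2024).
- J.G. Propp and D.B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures and Algorithms*, 9 (1996) 223-252.
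- M. Ring, RCC cannot compute certain FSA, even with arbitrary transfer functions, in: *Advances in Neural Information Processing Systems 10* (1998) 619-625.
- V.N. Temlyakov, Weak greedy algorithms, *Advances in Computational Mathematics*, 12 (2000) 213-227.
- S. Wang and B. Xue, State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory, in: *Advances in Neural Information Processing Systems 36* (2023).
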